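# Identifying Multi-relational Network Effects under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network autoregressions for tensor-valued time series measure the effects of several networks at once. Their theory assumes white disturbances, so a persistent shock shared by connected entities is read as a network effect. We show that with two or more networks this assumption can largely be dropped. We allow arbitrary serial dependence, arbitrary dependence between cells that share an index, and dependence of rank at most $r$ between the remaining cells. Without instruments or an exogenous network, the coefficients and latent groups of the group tensor network autoregression are generically identified. The rank $r$ may be of the order of the network size. For two undirected networks with common coefficients, we construct confidence regions that are valid whether or not identification holds. With $N$ cells and $T$ periods, their diameter is generically at most $e^{O(r)}\{\log(NT)/(NT)\}^{1/2}$, and the exponential dependence on $r$ is unavoidable. Lastly, under separable confounding, one observed network identifies a second, unobserved one.

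## 1 Introduction

Network autoregression, introduced by Zhu et al. (2017), is a standard tool for measuring how outcomes spread between connected entities. Ren et al. (2026) extended it to tensor-valued time series with one network on each mode. Their group tensor network autoregression (GTNAR) is meant to provide valid inference on several network effects simultaneously. For independent and identically distributed disturbances, they proved recovery of the latent groups and asymptotic normality of least squares.

In applications, however, friends have similar tastes and neighboring districts receive similar shocks, and these similarities persist. A regression on lagged neighbors then no longer measures influence. This is the problem of correlated effects (Manski, 1993) and latent homophily (Shalizi and Thomas, 2011). Corrected standard errors do not help. If the disturbance of a single-network model is unrestricted, every value of the network effect is compatible with the data.

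Our objective is to show that the multi-relational structure itself supplies the missing information. A shock transmitted by two networks travels along paths that interleave them in every order, and the resulting pattern of dependence has high rank. Multiway clustering, separable dependence and factors all produce patterns of low rank, however strong or persistent they are.

This work makes four contributions. First, we prove generic identification of the GTNAR transition matrix, including its latent groups, for any number $q\ge2$ of directed networks. The rank condition is sharp in order. Second, for two undirected networks with common coefficients, we obtain finite-sample confidence regions at a nearly parametric rate. For Kronecker rank at most two, no genericity is needed. Third, we show that the largest Kronecker rank compatible with consistent inference has order $\log(NT)$. Lastly, we identify an unobserved network under every separable confounder.

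Section 2 gives the model and Section 3 the estimators. Section 4 contains the theory, Section 5 treats an unobserved network, and Section 6 concludes. Proofs are in the Appendix.

## 2 Multi-relational Network Autoregression with Confounding

### 2.1 Notations and Tensor Algebra

Let $[n]=\{1,\dots,n\}$ and $q\ge2$. A cell is an index $\mathbf i=(i_1,\dots,i_q)\in\prod_l[N_l]$, and $N=\prod_lN_l$. We identify vectors in $\mathbb C^N$ with tensors and write $e_{\mathbf i}$ for the coordinate vectors. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a vector or a polynomial, $|\cdot|_1$ is the sum of the absolute coefficients. Spectral densities are assumed continuous and are normalized so that standard white noise has density $I$. Throughout, $w=e^{\mathrm i\omega}$.

The slice rank $\operatorname{sr}(A)$ is the least number of terms in a decomposition of the tensor $A$, where each term is a function of one index times a function of the other indices. For $q=2$ it is the matrix rank. We use three standard facts (Tao and Sawin, 2016).

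- **(S1)** Slice rank is subadditive and does not increase when a linear map is applied to a mode. Deleting one index value from one mode lowers it by at most one.
- **(S2)** $\operatorname{sr}(A)\le k$ if and only if the multilinear form of $A$ vanishes on a product of subspaces whose codimensions sum to at most $k$.
- **(S3)** The set $\{A:\operatorname{sr}(A)\le k\}$ is algebraic.

### 2.2 Motivating Example and a Simple Model

In the Yelp application of Ren et al. (2026), $Y_{ij,t}$ measures the activity of user $i$ in district $j$. With a social network $W^{(1)}$, a spatial network $W^{(2)}$ and common coefficients $\theta=(\alpha,\lambda_1,\lambda_2)$, the model is
$$
Y_t=\alpha Y_{t-1}+\lambda_1W^{(1)}Y_{t-1}+\lambda_2Y_{t-1}W^{(2)\top}+U_t. \tag{1}
$$
Whenever we use (1), each $W^{(l)}$ is symmetric with spectrum in $[-1,1]$. Row-normalized undirected networks take this form after $Y_{ij,t}$ is multiplied by the square roots of the two degrees.

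Let $x_i$ and $z_j$ be the eigenvalues of $W^{(1)}$ and $W^{(2)}$, with orthogonal eigenvector matrices $O_1$ and $O_2$. Put $Z_t=O_1^\top Y_tO_2$, and let $s_\omega(i,j)$ be the spectral density of $Z_{ij,t}$. We identify a function $g(x,z)$ with the array $(g(x_i,z_j))$ and multiply such arrays entrywise. Define
$$
b_\theta=\alpha+\lambda_1x+\lambda_2z,\qquad p_{\theta,\omega}=|w-b_\theta|^2 .
$$

The disturbance has *Kronecker rank* at most $r$ if its spectral density is $\sum_{k\le r}\Sigma_{1k}(\omega)\otimes\Sigma_{2k}(\omega)$. The factors are arbitrary, so friends and adjacent districts may be dependent at all distances and lags. Since $p_{\theta,\omega}s_\omega$ lists the spectral densities of the entries of $O_1^\top U_tO_2$, we have
$$
\operatorname{rank}(p_{\theta,\omega}s_\omega)\le r. \tag{2}
$$
In contrast, $1/p_{\theta,\omega}$ is not a finite sum of products $f(x)g(z)$ when $\lambda_1\lambda_2\ne0$. This difference separates influence from confounding.

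### 2.3 General Model in Tensor Form

Let $W^{(l)}$ be observed, row-normalized and possibly directed networks with zero diagonal. Write $\mathbb W_l=I\otimes\cdots\otimes W^{(l)}\otimes\cdots\otimes I$. We condition on the networks, so they may be endogenous. The vectorized response is the stationary solution of
$$
\mathbf y_t=B\mathbf y_{t-1}+\mathbf u_t,\qquad
e_{\mathbf i}^\top B=\alpha_{\mathbf i}e_{\mathbf i}^\top+\sum_{l=1}^q\lambda^{(l)}_{i_l}e_{\mathbf i}^\top\mathbb W_l, \tag{3}
$$
where $B$ is *stable*, meaning that its spectral radius is below one. We take all means to be zero, since cell fixed effects do not enter a spectral density.

Let $\mathcal B$ be the linear space of real matrices of the form (3). For memberships $\mathcal G$, let $\mathcal B(\mathcal G)$ be the subspace in which the coefficients depend on nodes only through their groups. These are the GTNAR transition matrices. Let $\mathcal B_G$ be the union of these subspaces over all memberships with at most $G_l$ groups in network $l$. Each has dimension at most $m=\sum_lG_l+\prod_lG_l$.

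**Definition 1 (Confounding rank).** For an $N\times N$ matrix $M$, let
$$
\operatorname{cr}(M)=\max_{\mathbf i}\ \operatorname{sr}\big(M_{\mathbf i\mathbf j}:\ j_l\ne i_l\text{ for all }l\big).
$$
For a spectral density $\Sigma$, let $\operatorname{cr}(\Sigma)=\max_\omega\operatorname{cr}\{\Sigma(\omega)\}$.

**Remark 1.** Rank zero is multiway clustering (Cameron et al., 2011): cells that share any index may be arbitrarily dependent at all lags. A separable density $\Sigma_1(\omega)\otimes\cdots\otimes\Sigma_q(\omega)$ has rank at most one. The covariate term of GTNAR has rank at most two, even if the covariates are unobserved. The rank is at most $k$ for Kronecker rank $k$, for a tensor factor model with $k$ factors in some mode, and when each cell is correlated with at most $k$ unknown others. Ranks are subadditive over uncorrelated components.

Let $S$ and $\Sigma$ be the spectral densities of $\mathbf y_t$ and $\mathbf u_t$. For a candidate $B'$, the residual $\mathbf y_t-B'\mathbf y_{t-1}$ has density $\Sigma_{B'}=(wI-B')S(wI-B')^*$. The identified set is
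$$
\mathcal I_r=\{B'\in\mathcal B:\operatorname{cr}(\Sigma_{B'})\le r\}.
$$
Every stable member of $\mathcal I_r$ reproduces the observed process exactly. The following proposition shows what is needed for this set to be a point.

**Proposition 1.** *Let $\Sigma=\sigma^2I$.*

*(i) If $\lambda^{(q)}\equiv0$, then $\mathcal I_0$ contains every $B'\in\mathcal B$ whose $q$th network effects vanish.*

*(ii) If $B$ has common coefficients and $W^{(q)}$ is symmetric with $k$ distinct eigenvalues, then $\mathcal I_k$ contains every $B'$ with common coefficients.*

### 2.4 Comparisons with Existing Literature

**Tensor and network autoregressions.** Hoff (2015) and Chen et al. (2021) allow contemporaneously correlated errors that are white in time. Chen et al. (2023) add factors to a single-network model. Marrs et al. (2020) study an additive matrix autoregression with independent errors. They observe that influence reaches cells sharing no index after two steps, but do not use this for identification. Kronecker rank was used for covariance estimation by Tsiligkaridis and Hero (2013).

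**Instruments from networks.** Bramoullé et al. (2009) and De Giorgi et al. (2010) use exogenous covariates of indirect neighbors. The network condition below strengthens the linear independence of network powers required by the former. Chan et al. (2026) and Estrada et al. (2026) instrument an endogenous network by an exogenous one on the same nodes. We need neither covariates nor an unconfounded network.

**Covariance restrictions.** Graham (2008), Rose (2017) and Kuersteiner and Prucha (2020) identify interactions from second moments, and are closest to our approach. They restrict the dependence within a network. We leave it free, and restrict only how it combines across networks. Our exceptional cases are analogous to the cancellation of autoregressive and moving average factors (Hannan, 1969).

## 3 Model Estimation

### 3.1 Estimation for the Simple Model

Let $P^{(1)}_K$ project $\mathbb R^{N_1}$ onto the vectors $(\phi(x_i))_i$, where $\phi$ is a polynomial of degree below $K$. Define $P^{(2)}_K$ likewise. For a real array $F$, put
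$$
\|F\|_K=N^{-1/2}\|P^{(1)}_KFP^{(2)}_K\|_F,\qquad d_{k,K}(F)=\min_{\operatorname{rank}M\le k}\|F-M\|_K .
$$
The distance $d_{k,K}$ is obtained from the singular values of a matrix of size at most $K\times K$.

For model (1) we use only the frequencies $\omega\in\{\pi/3,2\pi/3\}$. With $L$ lags, let
$$
\widehat s_\omega(i,j)=\sum_{|k|\le L}\frac{\cos(k\omega)}{T-|k|}\sum_{t=1}^{T-|k|}Z_{ij,t}Z_{ij,t+|k|},\qquad
\widehat Q(\vartheta)=\max_\omega d_{r,K+2}(p_{\vartheta,\omega}\widehat s_\omega).
$$
Fix $\kappa<1$ and let $\Theta=\{\vartheta:|\vartheta|_1\le\kappa\}$. The estimator and the confidence region are
$$
\widehat\theta\in\arg\min_{\Theta}\widehat Q,\qquad \widehat{\mathcal C}=\{\vartheta\in\Theta:\widehat Q(\vartheta)\le\tau\}.
$$
Both require only a search in three dimensions.

### 3.2 Estimation for the General Model

Let $\widehat S$ be any estimator of $S$, let $\mathcal M_r=\{M:\operatorname{cr}(M)\le r\}$, and let $\mathcal K\subset\mathcal B_G$ be a compact set containing $B$. We estimate coefficients and memberships jointly by
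$$
\widehat B\in\arg\min_{B'\in\mathcal K}\int_{-\pi}^{\pi}\operatorname{dist}\{(wI-B')\widehat S(\omega)(wI-B')^*,\ \mathcal M_r\}\,d\omega, \tag{4}
$$
with distance in Frobenius norm.

## 4 Theoretical Properties

### 4.1 Identification and Membership Consistency

We measure the richness of the networks by
$$
\nu=\min_{l\in[q]}\ \min_{i\in[N_l]}\ \dim\operatorname{span}\{e_i^\top(W^{(l)})^n:n\ge0\}.
$$
This number can be computed from the observed networks. If every node has another node at graph distance $d$, then $\nu\ge d+1$. For directed cycles, $\nu=\min_lN_l$.

**Theorem 1 (Identification).** *Fix the networks and any memberships $\mathcal G$ with at most $G_l$ groups in network $l$. There is a proper algebraic subset $\mathcal N\subset\mathcal B(\mathcal G)$, hence of Lebesgue measure zero, such that the following hold for every stable $B\in\mathcal B(\mathcal G)\setminus\mathcal N$.*

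*(i) If $\Sigma=\sigma^2I$ with $\sigma>0$, and $r\le\nu-q-2$, then $\mathcal I_r=\{B\}$.*

*(ii) Let $2r+m\le\nu-q-2$, and let $\Xi$ be any spectral density with $\operatorname{cr}(\Xi)\le r$. If $\Sigma=\Xi+\operatorname{diag}(\sigma_{\mathbf i}^2)$, then $\mathcal I_r\cap\mathcal B_G=\{B\}$ for almost every $(\sigma^2_{\mathbf i})\in(0,\infty)^N$.*

Part (i) says that data from the model of Ren et al. (2026), without covariates, cannot be explained by other coefficients together with a confounder. This holds even if every node has its own network effect and every cell its own momentum. For undirected cycles of equal length, $\nu$ equals the number of distinct eigenvalues. Proposition 1(ii) then shows that the bound on $r$ is sharp up to the additive term $q+2$.

In part (ii) the true confounder is arbitrary in strength and in dynamics, and the idiosyncratic variances may be as small as desired. Some exception is necessary. If $Y_t$ is standard white noise, it satisfies (1) for every $\theta$, with a disturbance of Kronecker rank at most three.

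**Theorem 2 (Estimation).** *Let $B$ be as in Theorem 1 and let $4r+m\le\nu-q-2$. In case (i), and for almost every $(\sigma_{\mathbf i}^2)$ in case (ii), there is a constant $C$ not depending on $\widehat S$ such that*
$$
\|\widehat B-B\|\le C\int_{-\pi}^\pi\|\widehat S(\omega)-S(\omega)\|\,d\omega .
$$
*Suppose also that distinct true groups have distinct coefficients. Once the integral is small enough, every estimated group lies inside a true group. The memberships are then exact if the $G_l$ are the true group numbers.*

For fixed networks, the coefficients are therefore estimated as fast as the spectral density.

### 4.2 Inference on Large Networks

We next give results for model (1) whose constants do not depend on $N_1,N_2,T,r$ or $K$. Let $r,K\ge1$.

**Assumption 1 (Weak Dependence).** For constants $C_0$ and $\varrho\in(\kappa,1)$, $\|\operatorname{cov}(\mathbf y_{t+k},\mathbf y_t)\|\le C_0\varrho^{|k|}$. The stacked sample $\mathbf y$ satisfies $\operatorname{var}(\mathbf y^\top M\mathbf y)\le C_0\|M\|_F^2$ for every real $M$.

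**Assumption 2 (Active Networks).** $\min(|\lambda_1|,|\lambda_2|)\ge\lambda_0>0$.

**Assumption 3 (Spectral Spread).** For each $l$ there is an interval of length $c_0>0$ in which every subinterval of length $t\ge h$ contains at least $c_0tN_l$ eigenvalues of $W^{(l)}$.

For Gaussian data, the second part of Assumption 1 follows from the first after enlarging $C_0$. Assumption 2 excludes the situation of Proposition 1(i). Assumption 3 holds with $h\to0$ when the eigenvalue distributions converge to laws with densities bounded below on an interval. Examples are large lattices and random regular graphs of fixed degree. Constants $c,C,C_1,C_2,K_0$ depend only on $\kappa,\varrho,C_0,\lambda_0,c_0$ unless stated otherwise.

Let $\mathcal P_r$ be the class of models (1) with $\theta\in\Theta$, Kronecker rank at most $r$, and Assumption 1. Let $Q$ be $\widehat Q$ with $s_\omega$ in place of $\widehat s_\omega$. The identifying signal is
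$$
\Delta=\min_{\omega}d_{13r+6,K}(s_\omega).
$$
It measures how far the observed spectra are from the low-rank form that confounding alone would give them.

**Theorem 3 (Confidence Regions).** *(i) Let $\theta\in\Theta$ satisfy Assumption 2. For arbitrary real arrays $s_\omega$ and every $\vartheta\in\Theta$,*
$$
\Delta\,|\vartheta-\theta|_1\le C\{Q(\theta)+Q(\vartheta)\}. \tag{5}
$$

*(ii) Let $\beta\in(0,1)$, $L=\lceil\log(NT)/\log(1/\varrho)\rceil\le T/2$ and $\tau=C_1K\{L/(\beta NT)\}^{1/2}$. For every model in $\mathcal P_r$, with probability at least $1-\beta$, the region $\widehat{\mathcal C}$ contains $\theta$ and $\widehat\theta$. Under Assumption 2, on the same event,*
$$
\Delta\cdot\operatorname{diam}(\widehat{\mathcal C})\le C\tau .
$$

Coverage does not require identification. By (5), two active networks can be unidentified only if $\Delta=0$. The inequality also bounds the bias when (2) holds only approximately. We now bound $\Delta$ from below.

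**Theorem 4 (Signal Strength).** *Let $\theta\in\Theta$, and suppose Assumptions 2 and 3 hold.*

*(i) Let $\Sigma=\Xi+\sigma^2\Omega_1\otimes\Omega_2$, where $\Xi$ is any spectral density and the $\Omega_l$ are real symmetric with eigenvalues in $[c_0,1/c_0]$. Let $K\ge C_2r$ and $h\le1/(C_2r)$. There are numbers $v_1,v_2$ not depending on $\sigma^2$, both zero if $\Xi=0$, such that*
$$
\Delta\ge e^{-Cr}\min_{j=1,2}|\sigma^2-v_j| .
$$

*(ii) Let $r=2$, $K\ge K_0$ and $h\le1/K_0$. Then $\Delta\ge c$ for every model in $\mathcal P_2$ with $\Sigma\succeq c_0I$.*

Part (ii) has no exceptional set. It covers a separable confounder plus white noise. It also covers $\Sigma_1(\omega)\otimes I+I\otimes\Sigma_2(\omega)$, where both networks are confounded without restriction. For all these disturbances the rate is $\{\log(NT)/(NT)\}^{1/2}$. This is within a factor $\{\log(NT)\}^{1/2}$ of the rate of Ren et al. (2026) for independent errors. The example after Theorem 1 shows that rank two cannot be replaced by three.

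The factor $e^{Cr}$ arising from part (i) is unavoidable.

**Theorem 5 (Lower Bound).** *Let $|\theta|_1<\kappa$, and let $C_0$ be large enough in terms of $\kappa$ and $\varrho$. Let $\mathcal C$ be any confidence region with coverage $1-\beta$ over $\mathcal P_r$. If the data follow (1) with independent standard Gaussian disturbances, then with probability at least $3/4-2\beta$,*
$$
\operatorname{diam}(\mathcal C)\ge c\min\{1,\ \kappa^{-r/2}(NT)^{-1/2}\},
$$
*where $c>0$ depends only on $\kappa$ and $|\theta|_1$.*

For these data, under the conditions of Theorems 3 and 4(i) and with $K\asymp r$, our region shrinks polynomially when $r\le c\log(NT)$. No valid region shrinks when $r\ge\log(NT)/\log(1/\kappa)$. Thus identification tolerates rank of order $\nu$, whereas inference tolerates rank of order $\log(NT)$.

## 5 Model Extension: An Unobserved Network

Consider
$$
Y_t=AY_{t-1}+\lambda Y_{t-1}W+U_t,\qquad \Sigma(\omega)=\Sigma_1(\omega)\otimes\Sigma_2(\omega), \tag{6}
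$$
with a stable transition. Here $A$ is an unknown real matrix, and $\Sigma_1(\omega)$ and $\Sigma_2(\omega)$ are arbitrary positive definite matrices. The rows of $Y_t$ may stack several modes, with any group structure or interactions among them.

**Theorem 6.** *Let $W$ be known and symmetric with at least five distinct eigenvalues. Suppose that $\lambda\ne0$ and that $A$ is not a multiple of $I$. Then every model of the form (6) with the same spectral density of $Y_t$ has the same $A$ and $\lambda$.*

The direction and weight of every link of $A$ are thus identified, without sparsity or genericity.

## 6 Concluding Remarks

Several networks acting on one tensor can separate influence from confounding that is unrestricted within each network. The argument relies on the linear transition (3), but not on any parametric form for the disturbance.

Some questions remain open. Our rates are uniform in the network size only for two undirected networks with common coefficients. With latent groups, the constant in Theorem 2 depends on the networks and on the law of the data, and we give no efficient algorithm for (4). Assumption 1 excludes pervasive factors, and the threshold $\tau$ uses its constants. Finally, the upper and lower bounds differ by a logarithmic factor and by the constant in the exponent.

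## Appendix A. Notations

For $\delta\in\mathbb C^q$, put $a_{\mathbf i}(\delta)=\sum_l\delta_le_{\mathbf i}^\top\mathbb W_l$. Call $B$ *regular* if it is invertible, all its coefficients $\alpha_{\mathbf i}$ and $\lambda^{(l)}_i$ are nonzero, and
$$
\operatorname{sr}\{a_{\mathbf i}(\delta)B^{-1}\}\ge\nu-1\qquad\text{for all }\mathbf i\text{ and all }\delta\ne0. \tag{A.1}
$$
With $R=(wI-B)^{-1}$, define for $D\in\mathcal B$ and $\rho\in\mathbb R$
$$
\mathcal X_{D,\rho}(M)=DRM+MR^*D^\top+\rho DRMR^*D^\top .
$$
Since $S=R\Sigma R^*$ and $(wI-B')R=I+(B-B')R$,
$$
\Sigma_{B'}=\Sigma+\mathcal X_{B-B',1}(\Sigma). \tag{A.2}
$$
The set $\mathcal M_k$ is an algebraic cone, is invariant under adding diagonal matrices, and satisfies $\mathcal M_k+\mathcal M_{k'}\subset\mathcal M_{k+k'}$.

For arrays, $d_{k,K}$ is nondecreasing in $K$, and $d_{k+k',K}(F+F')\le d_{k,K}(F)+d_{k',K}(F')$. Because $P^{(1)}_K\operatorname{diag}(x)=P^{(1)}_K\operatorname{diag}(x)P^{(1)}_{K+1}$, and likewise for $z$, every real polynomial $g$ satisfies
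$$
\|gF\|_K\le|g|_1\|F\|_{K+\deg g}. \tag{A.3}
$$
Multiplication by an affine $g$ at most doubles the rank. For such $g$,
$$
d_{2k,K}(gF)\le|g|_1\,d_{k,K+1}(F). \tag{A.4}
$$

## Appendix B. Proofs of the Main Results

### B.1 Proof of Proposition 1

In (i), $\Sigma_{B'}$ is block diagonal with respect to $i_q$, so its confounding rank is zero. In (ii), $\Sigma_{B'}=\sum_{j\le k}M_j\otimes\Pi_j$, where the $\Pi_j$ are the spectral projections of $W^{(q)}$. Every row then has slice rank at most $k$. ∎

### B.2 Proof of Theorem 1

Let $\mathcal N$ be the set of nonregular matrices in $\mathcal B(\mathcal G)$. It is a proper algebraic subset by Lemma 1.

(i) If $B'\in\mathcal I_r$, then (A.2) gives $\operatorname{cr}\{\mathcal X_{B-B',1}(I)\}\le r$ at all frequencies. Lemma 2 with $k=0$ forces $B'=B$.

(ii) There are finitely many memberships, so it suffices to treat candidates in one space $\mathcal B(\mathcal G')$. Let
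$$
\mathcal E=\{\operatorname{diag}(f(i_1)):\ f\text{ a real polynomial of degree at most }m\}.
$$
This space has dimension $m+1$ because $N_1\ge\nu>m$. Fix a real diagonal matrix $V$. Let $\mathcal Z$ be the set of pairs $(E,B')\in\mathcal E\times\mathcal B(\mathcal G')$ with $B'\ne B$ for which the right side of (A.2), evaluated at $\Sigma=\Xi+V+E$, lies in $\mathcal M_r$ for every $\omega$. An arbitrary intersection of algebraic sets is algebraic, so $\mathcal Z$ is semialgebraic.

Suppose $(E_1,B')$ and $(E_2,B')$ both lie in $\mathcal Z$. Subtraction removes $\Xi$ and gives
$$
\operatorname{cr}\{\mathcal X_{B-B',1}(E_1-E_2)\}\le2r\quad\text{for all }\omega .
$$
A nonzero $f$ has at most $m$ zeros, so Lemma 2 with $k=m$ gives $E_1=E_2$. Thus the projection of $\mathcal Z$ to $\mathcal B(\mathcal G')$ is injective.

Semialgebraic maps do not increase dimension, and injective ones preserve it (Bochnak et al., 1998, Theorem 2.8.8). Hence $\dim\mathcal Z\le m$, and the projection of $\mathcal Z$ to $\mathcal E$ is null. The set of exceptional diagonal matrices is therefore a semialgebraic set meeting every translate of $\mathcal E$ in a null set. By Fubini's theorem it is null. ∎

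### B.3 Proof of Theorem 2

We first show that no nonzero $D\in\mathcal B_G$ satisfies
$$
\operatorname{cr}\{\mathcal X_{D,0}(\Sigma)\}\le2r\quad\text{for all }\omega. \tag{A.5}
$$
In case (i) this follows from Lemma 2. In case (ii), repeat the preceding argument with the pairs $(E,D)$ satisfying (A.5). Two pairs with the same $D$ give $\operatorname{cr}\{\mathcal X_{D,0}(E_1-E_2)\}\le4r$, so $E_1=E_2$. Thus (A.5) is impossible outside a further null set of variances.

Let $J(B')$ be the criterion in (4) with $S$ in place of $\widehat S$. It is continuous, and by Theorem 1 it vanishes on $\mathcal K$ only at $B$. We claim that $J(B')\ge c\|B'-B\|$ on $\mathcal K$ for some $c>0$.

Otherwise there are $B_n\ne B$ with $J(B_n)/\|B_n-B\|\to0$, and hence $B_n\to B$. Along a subsequence, the $B_n$ lie in one space $\mathcal B(\mathcal G')$, which then contains $B$. We may also assume $(B-B_n)/\|B-B_n\|\to D\ne0$. By (A.2),
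$$
(\Sigma_{B_n}-\Sigma)/\|B-B_n\|\to\mathcal X_{D,0}(\Sigma)
$$
uniformly in $\omega$. The integrated distance of the left side from $\mathcal M_{2r}$ is at most $J(B_n)/\|B_n-B\|$. This gives (A.5), a contradiction.

The criterion in (4) differs from $J$ by at most $C\int\|\widehat S-S\|$, uniformly on $\mathcal K$. The error bound follows. Nodes in one estimated group have equal estimated coefficients, so they cannot belong to distinct true groups when $\widehat B$ is close to $B$. ∎

### B.4 Proof of Theorem 3

(i) Let $\delta=|\vartheta-\theta|_1\in(0,2]$ and $\eta=Q(\theta)+Q(\vartheta)$. We have
$$
p_{\vartheta,\omega}-p_{\theta,\omega}=(b_\vartheta-b_\theta)(b_\vartheta+b_\theta-2\cos\omega).
$$
At one of the two frequencies, the last factor has a constant term of absolute value at least one. Fix that frequency, and write $p=p_{\theta,\omega}$ and $s=s_\omega$. Let $g_1,g_2$ be the two factors, normalized so that $|g_j|_1=1$. By subadditivity and (A.4),
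$$
d_{2r,K+2}(g_1g_2s)\le\eta/\delta,\qquad d_{2r,K+1}(pg_2s)\le\eta .
$$
Lemma 3 with $F=g_2s$ and $g=g_1$ gives $d_{6r+2,K+1}(g_2s)\le C\eta/\delta$. Since $d_{r,K}(ps)\le\eta$, a second application with $F=s$ and $g=g_2$ gives $d_{13r+6,K}(s)\le C\eta/\delta$. This is (5).

(ii) Let $\phi\in\mathbb R^{N_1}$ and $\psi\in\mathbb R^{N_2}$ be unit vectors. Then $N^{-1/2}\phi^\top\widehat s_\omega\psi$ is a quadratic form in the stacked $Z_t$. Its matrix is $N^{-1/2}\mathcal T\otimes\operatorname{diag}(\phi\otimes\psi)$, where
$$
\mathcal T_{tt'}=\frac{\cos\{(t-t')\omega\}}{T-|t-t'|}\,\mathbf 1\{|t-t'|\le L\},\qquad \|\mathcal T\|_F^2\le\frac{6L}{T}.
$$
By Assumption 1 its variance is at most $6C_0L/(NT)$. Each entry of $\widehat s_\omega$ has bias at most $C\varrho^L\le C/(NT)$. Summing over orthonormal bases of the ranges of $P^{(1)}_{K+4}$ and $P^{(2)}_{K+4}$ gives
$$
E\|\widehat s_\omega-s_\omega\|_{K+4}^2\le CK^2L/(NT).
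$$
Since $|p_{\vartheta,\omega}|_1\le3$, (A.3) and Markov's inequality show that $\sup_\Theta|\widehat Q-Q|\le\tau$ with probability at least $1-\beta$, for $C_1$ large enough.

By (2), $Q(\theta)=0$. On this event $\theta$ and $\widehat\theta$ therefore lie in $\widehat{\mathcal C}$, and $Q\le2\tau$ on $\widehat{\mathcal C}$. Now apply (5). ∎

### B.5 Proof of Theorem 4

(i) Fix one of the two frequencies. Then $s_\omega=s^\Xi+\sigma^2F$, where $s^\Xi$ does not depend on $\sigma^2$ and $F$ has the form in Lemma 4. Put $f(v)=d_{13r+6,K}(s^\Xi+vF)$. By subadditivity and Lemma 4,
$$
f(v)+f(v')\ge|v-v'|\,d_{26r+12,K}(F)\ge e^{-Cr}|v-v'| .
$$
The continuous function $f$ thus has a minimizer $v_*$ on $\mathbb R$, and $2f(v)\ge e^{-Cr}|v-v_*|$. If $\Xi=0$, then $v_*=0$. The two frequencies give $v_1$ and $v_2$.

(ii) Suppose the claim fails. Then there is a sequence of models with $K\to\infty$, $h\to0$ and $d_{32,K}(s_\omega)\to0$ at one fixed frequency.

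**Step 1. A limiting kernel.** The entries of $s_\omega$ lie in a fixed interval $[c,C]$. Pass to a subsequence along which $\theta$ converges, the eigenvalue distributions converge to $\mu_1$ and $\mu_2$, and the measures $N^{-1}\sum_{i,j}s_\omega(i,j)\delta_{(x_i,z_j)}$ converge. The last limit has a density $s\in[c,C]$ with respect to $\mu_1\otimes\mu_2$. Let $p$ be the limit of $p_{\theta,\omega}$.

For each $k$, the matrix $\big(N^{-1}\sum_{i,j}x_i^az_j^{a'}s_\omega(i,j)\big)_{a,a'<k}$ is within $o(1)$ of rank 32. By (2), the corresponding matrix for $p_{\theta,\omega}s_\omega$ has rank at most two. Polynomials are dense in $L^2(\mu_l)$, so the kernels $s$ and $ps$ have ranks at most 32 and 2.

By Assumption 3, each $\mu_l$ dominates a multiple of Lebesgue measure on an interval. We restrict both measures to their nonatomic parts, which are nonzero.

**Step 2. Reduction to a polynomial.** Write $s=\sum_{k\le32}f_k(x)g_k(z)$. The $\mathbb R[x]$-module generated by the $f_k$ is torsion free, because a nonzero polynomial vanishes only on a null set. Being finitely generated, it is free. The same holds for the $\mathbb R[z]$-module generated by the $g_k$.

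In bases of these modules, $s$ is a nonzero matrix of polynomials in $(x,z)$, and multiplication by $p$ acts entrywise. Extracting an entry is a tensor product of two linear maps, so it does not increase rank. We obtain a nonzero polynomial $F$ such that the coefficient matrix of $pF$ has rank at most two.

**Step 3. Contradiction.** Let $n=\deg(pF)$. The homogeneous part of degree $n$ is divisible by $(\lambda_1x+\lambda_2z)^2$. A polynomial in one variable with one or two terms has no repeated nonzero root. This part therefore contains three monomials $x^{a_k}z^{n-a_k}$, with $a_1<a_2<a_3$. The coefficients of $x^{a_k}z^{n-a_{k'}}$ in $pF$ form a triangular $3\times3$ matrix with nonzero diagonal. This contradicts Step 2. ∎

### B.6 Proof of Theorem 5

Let $\theta'=\theta-(0,t,0)$ with $0<t\le\kappa-|\theta|_1$. Write $b=b_\theta$, $b'=b_{\theta'}$ and $n=\lfloor(r+1)/2\rfloor$. Let $\zeta$ denote the lag operator. Under the alternative, the coefficients are $\theta'$. The entries of $O_1^\top U_tO_2$ are independent standard Gaussian white noises passed through the filters
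$$
1+tx\zeta\sum_{k<n}(b\zeta)^k .
$$
The squared modulus of this filter has degree at most $2n-2$ in $z$. The Kronecker rank is therefore at most $2n-1\le r$.

Since $1-b'\zeta=1-b\zeta+tx\zeta$, the transfer function of $Z_{ij,t}$ under the alternative is
$$
\frac1{1-b\zeta}\left(1-\frac{tx\,b^n\zeta^{n+1}}{1-b'\zeta}\right).
$$
Under the original model it is $1/(1-b\zeta)$. Both are analytic and bounded on $|\zeta|\le1/\varrho$, uniformly in $n$. Hence both Gaussian laws satisfy Assumption 1 for $C_0$ large.

Put $a=t\kappa^n/(1-\kappa)$ and suppose $a\le(NT)^{-1/2}/6$. The ratio of the two spectral densities lies in $[1-3a,1+3a]$. So do the $NT$ eigenvalues $\mu$ of the covariance matrix of the alternative sample relative to that of the original sample. The Kullback–Leibler divergence is
$$
\tfrac12\sum(\mu-1-\log\mu)\le\tfrac92NTa^2\le\tfrac18 .
$$
By Pinsker's inequality the total variation distance is at most $1/4$. Under the original law, $\mathcal C$ thus contains both $\theta$ and $\theta'$ with probability at least $3/4-2\beta$. Take the largest admissible $t$ and use $n\ge r/2$. ∎

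### B.7 Proof of Theorem 6

We use the uniqueness of spectral factorization for matrix polynomials (Gohberg et al., 1982) in the following elementary form. Suppose that $\Omega\succ0$, that
$$
(M-zI)^*\Omega(M-zI)=(M'-zI)^*\Omega'(M'-zI)\quad\text{for all real }z, \tag{A.6}
$$
and that the spectra of $M$ and $M'$ lie strictly on the same side of the real axis. Then $M=M'$. Indeed, comparing coefficients gives $\Omega=\Omega'$, and $E=\Omega(M-M')$ satisfies $E^*=-E$ and $M^*E=EM'$. The spectra of $M^*$ and $M'$ are disjoint, so $E=0$.

Let primes denote a second representation. By stability, all eigenvalues of $A$ and $A'$ have imaginary part in $(-1,1)$. Take $\omega$ in an arc around $\pi/2$ on which $\sin\omega$ exceeds all these imaginary parts.

If $v$ is a real eigenvector of $W$ with eigenvalue $z$, the inverse spectral density of $Y_tv$ is a positive multiple of
$$
P(z)=(wI-A-\lambda zI)^*\,\Sigma_1^{-1}\,(wI-A-\lambda zI).
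$$
It is also a positive multiple of the primed version $\widetilde P(z)$. Regard both as matrix polynomials in $z$. They are positive definite for real $z$. The identity $P\operatorname{tr}\widetilde P=\widetilde P\operatorname{tr}P$ has degree at most four and holds at five points, so it holds identically.

Let $z_0,\bar z_0$ be the roots of $\operatorname{tr}P$, which are not real. Put $M=(wI-A)/\lambda$. If $\operatorname{tr}\widetilde P(z_0)\ne0$, then $P$ vanishes at both roots, so $P(z)=\lambda^2|z-z_0|^2\Sigma_1^{-1}$ for real $z$. The uniqueness in (A.6), with $M'=z_0I$ or $\bar z_0I$, then makes $A$ a multiple of $I$. This is excluded.

Hence the two traces are proportional. It follows that $\lambda'\ne0$ and that $\widetilde P$ is a constant multiple of $P$. The roots of $\det P$ sum to $2(N_1\cos\omega-\operatorname{tr}A)/\lambda$, and this equals the primed sum on the whole arc. Therefore $\lambda=\lambda'$. The uniqueness in (A.6) now gives $A=A'$. ∎

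## Appendix C. Technical Lemmas

**Lemma 1.** *If $\nu\ge2$, the nonregular matrices form a proper algebraic subset of $\mathcal B(\mathcal G)$.*

*Proof.* **Step 1. The set is algebraic.** By (S3), the condition $\operatorname{sr}\{a_{\mathbf i}(\delta)\operatorname{adj}B\}\le\nu-2$ is algebraic in $(B,\delta)$ and homogeneous in $\delta$. Projection along a complex projective space preserves algebraic sets. The other ways of being nonregular are polynomial equations.

It remains to find one regular matrix. We show that $B_\epsilon=I-\epsilon\sum_l\mathbb W_l$, which lies in every $\mathcal B(\mathcal G)$, is regular for small $\epsilon>0$.

**Step 2. Reduction to one tensor.** For a multi-index $n\ne0$, put $J_n(\delta)=(|n|_1-1)!\sum_l\delta_ln_l$, and let $J_0=0$. The Neumann series gives
$$
\epsilon\,a_{\mathbf i}(\delta)B_\epsilon^{-1}=\sum_{n}J_n(\delta)\bigotimes_{l}\frac{\epsilon^{n_l}}{n_l!}\,e_{i_l}^\top(W^{(l)})^{n_l}.
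$$
By the definition of $\nu$, there are vectors $\psi_{l,k}$ with $e_{i_l}^\top(W^{(l)})^{j}\psi_{l,k}=\mathbf 1\{j=k\}$ for $0\le j,k<\nu$. Contract mode $l$ with $k_l!\,\epsilon^{-k_l}\psi_{l,k_l}$. Only terms with $n_l=k_l$ or $n_l\ge\nu$ in every mode survive. The result is $J_k(\delta)+O(\epsilon)$, uniformly over unit vectors $\delta$.

Suppose (A.1) fails along a sequence $\epsilon\to0$. By (S1), (S3) and compactness, there is then a $\delta\ne0$ for which the tensor $(J_k(\delta))_{0\le k_l<\nu}$ has slice rank at most $\nu-2$.

**Step 3. This is impossible.** In the monomial basis, that tensor is the multilinear form
$$
J(\phi_1,\dots,\phi_q)=\int_0^\infty\sum_l\delta_l\,\phi_l'(t)\prod_{j\ne l}\phi_j(t)\,e^{-t}\,dt
$$
on complex polynomials of degree below $\nu$. By (S2) it vanishes on a product of subspaces $F_l$ with codimensions $r_l$, where $\sum_lr_l\le\nu-2$. Relabel the modes so that $\delta_2\ne0$. For $l\ge3$, choose a nonzero $\phi_l\in F_l$ of degree at most $r_l$. Let $\chi$ be their product, with $\chi=1$ if $q=2$.

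If $\phi_1(0)=0$, integration by parts gives
$$
J=\int_0^\infty(\mathcal L\phi_1)\,\phi_2\,e^{-t}dt,\qquad \mathcal L\phi_1=\delta_2\chi\phi_1+\text{terms of lower degree}.
$$
In particular, the linear map $\mathcal L$ is injective. The polynomials $\phi_1\in F_1$ with $\phi_1(0)=0$ and $\deg\phi_1<\nu-\deg\chi$ form a space of dimension at least
$$
\nu-\deg\chi-1-r_1>r_2 .
$$
The map $\mathcal L$ sends this space to polynomials of degree below $\nu$ that annihilate $F_2$ under the bilinear form $\int\phi\psi e^{-t}dt$. That form is nondegenerate, so the annihilator has dimension $r_2$. This is a contradiction. ∎

**Lemma 2.** *Let $B$ be stable and regular, $D\in\mathcal B$ and $\rho\in\mathbb R$. Let $E=\operatorname{diag}(f(i_1))$, where $f$ is real with at most $k$ zeros on $[N_1]$. If $\operatorname{cr}\{\mathcal X_{D,\rho}(E)\}\le n\le\nu-q-k-2$ for all $\omega$, then $D=0$.*

*Proof.* Write $\operatorname{sr}_{\mathbf i}$ for the slice rank after deleting index $i_l$ from each mode $l$. By (S1) and (A.1), for $\delta\ne0$,
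$$
\operatorname{sr}_{\mathbf i}\{a_{\mathbf i}(\delta)B^{-1}E\}\ge\nu-1-q-k>n. \tag{A.7}
$$

On the unit circle, $R^*=w(I-wB^\top)^{-1}$. With this substitution, $\mathcal X_{D,\rho}(E)$ becomes a rational function $X(w)$. It has no pole at zero because $B$ is invertible. Any polynomial vanishing on $\mathcal M_n$, composed with $X$, vanishes on the unit circle and hence identically. So $X(w)\in\mathcal M_n$ near zero. In particular,
$$
X(0)=-DB^{-1}E\in\mathcal M_n .
$$

Since $\alpha_{\mathbf i}\ne0$, we can write $e_{\mathbf i}^\top D=\gamma_{\mathbf i}e_{\mathbf i}^\top B+a_{\mathbf i}(\delta)$. The first term contributes only a diagonal entry to $X(0)$, so (A.7) forces $\delta=0$. For every $l$, the number $\gamma_{\mathbf i}$ is then the ratio of the network effects of node $i_l$ in $D$ and in $B$. It is thus a function of $i_1$ alone and also of $i_2$ alone. Hence $D=\gamma B$ for a constant $\gamma$.

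Now $X(0)=-\gamma E$ is diagonal, so $\{X(w)-X(0)\}/w\in\mathcal M_n$. Letting $w\to0$ gives
$$
-\gamma B^{-1}E+\gamma(1-\rho\gamma)EB^\top\in\mathcal M_n .
$$
The second term vanishes between cells that share no index. If $\gamma\ne0$, it follows that $B^{-1}E\in\mathcal M_n$. But
$$
\alpha_{\mathbf i}e_{\mathbf i}^\top B^{-1}=e_{\mathbf i}^\top-a_{\mathbf i}(\lambda^{(1)}_{i_1},\dots,\lambda^{(q)}_{i_q})B^{-1},
$$
so this contradicts (A.7). Therefore $D=0$. ∎

In the last two lemmas, $\theta\in\Theta$ satisfies Assumption 2, $\omega\in\{\pi/3,2\pi/3\}$, $b=b_\theta$ and $p=p_{\theta,\omega}$.

**Lemma 3.** *For every real affine $g$ with $|g|_1=1$ and every real array $F$,*
$$
d_{k+2k'+2,K}(F)\le C\{d_{k,K}(pF)+d_{k',K+1}(gF)\}.
$$

*Proof.* Write $g=a_0+a_1x+a_2z$. By symmetry, assume $|a_2|\ge|a_1|$. Put $f=b-\cos\omega$, so that $p=f^2+3/4$. The affine function $\ell=a_2f-\lambda_2g$ does not depend on $z$, and
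$$
\chi:=\ell^2+\tfrac34a_2^2=a_2^2\,p+(\lambda_2^2g-2\lambda_2a_2f)\,g .
$$
By (A.4), there is an array $M$ of rank at most $k+2k'$ with
$$
\|\chi F-M\|_K\le d_{k,K}(pF)+4d_{k',K+1}(gF).
$$

We claim that $\chi\ge\lambda_0^2/100$ on $[-1,1]$. This is immediate if $|a_2|\ge\lambda_0/8$. Otherwise $|g|\ge1/2$ on $[-1,1]^2$, and $|\ell|\ge\lambda_0/2-3\lambda_0/16$.

Let $P'$ project onto the vectors $(\chi(x_i)\phi(x_i))_i$ with $\deg\phi<K-2$. This space has codimension at most two in the range of $P=P^{(1)}_K$. Moreover,
$$
P'\operatorname{diag}(1/\chi)=P'\operatorname{diag}(1/\chi)P .
$$
The array $M'=M/\chi+(P-P')(F-M/\chi)$ has rank at most $k+2k'+2$. It satisfies
$$
P(F-M')=P'\operatorname{diag}(1/\chi)\,P(\chi F-M).
$$
Thus $\|F-M'\|_K\le100\lambda_0^{-2}\|\chi F-M\|_K$. ∎

The singular values of Cauchy matrices are known to decay geometrically (Beckermann and Townsend, 2017). We need a bound in the other direction.

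**Lemma 4.** *Let $F_{ij}=f_ig_j/p(x_i,z_j)$ with $f_i,g_j\in[c_0,1/c_0]$, and let $k\ge1$. Under Assumption 3 with $h\le1/(Ck)$, and for $K\ge Ck$, we have $d_{k,K}(F)\ge e^{-Ck}$.*

*Proof.* Put $n=2k+1$ and $t=c_0/(2n)$. Split each interval of Assumption 3 into $2n$ pieces of length $t$ and keep alternate pieces. Choose one eigenvalue from each kept piece, in increasing order, and call them $x_a$ and $z_{a'}$.

With $\xi_a=\alpha+\lambda_1x_a-w$ and $\eta_{a'}=-\lambda_2z_{a'}$, the selected submatrix of $1/(b-w)$ is the Cauchy matrix $\big(1/(\xi_a-\eta_{a'})\big)$. By Schechter (1959), the entries of its inverse have modulus
$$
\frac{\prod_j|\xi_a-\eta_j|\,\prod_j|\xi_j-\eta_{a'}|}{|\xi_a-\eta_{a'}|\,\prod_{j\ne a}|\xi_a-\xi_j|\,\prod_{j\ne a'}|\eta_{a'}-\eta_j|}.
$$
All distances between a $\xi$ and an $\eta$ lie in $[\sqrt3/2,2]$. Each product in the denominator is at least $(\lambda_0t/2)^{n-1}(n-1)!\ge e^{-Cn}$. The least singular value of the submatrix is therefore at least $e^{-Ck}$.

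If $M$ has rank at most $k$, then $(b-\bar w)M$ has rank below $n$. Also $(b-\bar w)/p=1/(b-w)$ and $|b-\bar w|\le2$. Hence $1/p-M$ has Frobenius norm at least $e^{-Ck}$ on every selected submatrix. There are at least $c_0tN_l$ disjoint selections in mode $l$. Summing over them gives
$$
N^{-1/2}\|1/p-M\|_F\ge e^{-Ck}. \tag{A.8}
$$

Since $p\in[3/4,3]$, we may truncate $1/p=\frac13\sum_j(1-p/3)^j$. This gives a polynomial $\widetilde F$ of degree below $K$ that is uniformly within $Ce^{-cK}$ of $1/p$. Both projections fix $\widetilde F$, so (A.8) yields $d_{k,K}(\widetilde F)\ge e^{-Ck}-Ce^{-cK}$.

Finally, $P^{(1)}_K\operatorname{diag}(f)P^{(1)}_K\succeq c_0P^{(1)}_K$, and likewise for $g$. Therefore
$$
d_{k,K}(F)\ge c_0^2\,d_{k,K}(\widetilde F)-Ce^{-cK},
$$
which proves the claim when $K/k$ is large enough. ∎
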